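\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,esint}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Strong convergence and rectifiability]{Strong convergence and rectifiability for sets of measures with divergences}
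\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when vector measures that are dominated by a given measure, and whose divergences are bounded measures, form a compact set for the total variation norm. In every dimension this happens if and only if all of them are one-dimensionally rectifiable. The defect of compactness is comparable to the available diffuse mass, with absolute constants. For bounds that converge in norm, we compute exactly how much mass a weakly null sequence can retain. Applications are given to the strong stability of optimization problems and to continuity equations with arbitrary integrable velocities.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper has two aims: (i) to construct oscillations inside an arbitrary vector measure with divergence, without exceeding its total variation and with control of the divergence, and (ii) to use them to characterize the total variation constraints under which weak convergence of measures with bounded divergences is automatically strong.

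The question comes from the work of Chisholm and Rautenberg \cite{CR} on the sets
\begin{equation*}
\K(\alpha;X)=\{\mu\in X:|\mu|\le\alpha\},
\end{equation*}
where $\alpha$ is a non-negative measure and $X$ is a space of vector measures, possibly with conditions on the divergence and on the normal trace. They prove that if $\alpha_n\to\alpha$ in norm, then any sequence $\mu_n\in\K(\alpha_n;X)$ has a narrowly convergent subsequence. In \cite[Remark 4.8]{CR} they use $\sin(nx)\dd x$ on an interval to show that norm convergence may fail. The divergences in this example are unbounded, however. In their optimization problems the divergences are bounded, and the measures $\alpha$ of interest include weighted edges of meshes. It is then natural to ask: \emph{for which $\alpha$ does a bound on the divergences turn narrow convergence into norm convergence?}

For a fixed $\alpha$ and divergences bounded as measures, we show that this happens exactly when every admissible $\mu$ is concentrated on countably many Lipschitz curves (Theorem \ref{thm:fixed}). The main step is Theorem \ref{thm:osc}. It states that for every $\mu$ whose divergence is a measure there are functions $\theta_n$ with
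\begin{equation}\label{eq:intro}
|\theta_n|\le1,\qquad \sup_n\|\div(\theta_n\mu)\|<\infty,\qquad \theta_n\mu\rightharpoonup0,\qquad \|\theta_n\mu\|\ge c_*|\mu|^d(\Omega).
\end{equation}
Here $|\mu|^d$ is the part of $|\mu|$ that charges no Lipschitz curve, and $c_*>0$ is an absolute constant, independent even of the dimension. For moving bounds $\alpha_n\to\alpha$ the criterion is more restrictive. It is the same for all the spaces with divergences in \cite{CR}, and it comes with a sharp constant (Theorem \ref{thm:moving}).

When $\alpha$ is the Lebesgue measure in dimension at least two, oscillations are provided by plane waves, as in the theory of Tartar \cite{Ta} and of Fonseca and M\"uller \cite{FM}. Oscillations and concentrations of measures under differential constraints were characterized by Arroyo-Rabasa \cite{AR}; see \cite{GR,ANV} for recent results on divergence-free concentrations. The generating sequences in these works need not be dominated by a prescribed measure. The fields tangent to a general measure are described by the decomposability bundle of Alberti and Marchese \cite{AM}; see also Arroyo-Rabasa, Aussedat and Bouchitt\'e \cite{AAB}. That theory concerns the norm closure of the measures with divergences, so it does not control the divergence and the domination simultaneously.

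Rectifiability criteria in terms of slices are due to White \cite{Wh} and to Ambrosio and Kirchheim \cite{AK}. The easier half of our characterization, Lemma \ref{lem:rigid}, adapts the $BV$ estimate for slices used in \cite{AK}. We are not aware of an earlier converse.

The paper is arranged as follows. After a description of the method in Section \ref{sec:formal}, we fix notation in Section \ref{sec:prelim}. Section \ref{sec:weights} contains the central construction, which is a statement about stochastic processes. The convergence results are proved in Section \ref{sec:sets}, and the applications in Section \ref{sec:app}.

\subsection{Formal motivation}\label{sec:formal}
A divergence-free measure in the plane is made of level curves of a stream function (see \cite{BG}), and one can give these curves rapidly alternating signs. In higher dimensions $\mu$ is still a superposition of curves \cite{Sm}, but they may split and merge at all scales. Even for divergence-free H\"older velocities there may be no measure-preserving selection of trajectories \cite{Pa}. Signs attached to the curves can then cancel wherever curves meet; see Remark \ref{rem:walsh}.

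We therefore let the weight of a curve change along the way. A change creates no divergence if it averages to zero over the curves passing through the same point. To find useful changes, we average the conditional expectations given the position over a time interval. If the position has no atoms, more and more of the spectrum of this operator must approach $1$ as the interval shrinks. This produces functions that can be read from the position at some times but not at others. We insert such a function when it cannot be read, and it becomes an oscillation when it can.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\R^N$ is open and bounded, and we use the notation of \cite{CR}. The finite real and non-negative Borel measures on $\Omega$ are denoted by $\M(\Omega)$ and $\M^+(\Omega)$, and $\|\mu\|=|\mu|(\Omega)$. Weak convergence $\mu_n\rightharpoonup\mu$ is tested against $C_c(\Omega)$, and narrow convergence against $C_b(\Omega)$.

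The spaces $\DM(\Omega)$ and $\M^p(\Omega;\div)$ consist of those $\mu\in\M(\Omega)^N$ with $\div\mu\in\M(\Omega)$ and $\div\mu\in L^p(\Omega)$, respectively, and carry the graph norms. For $\Gamma\subset\partial\Omega$, the subspaces $\DM_\Gamma(\Omega)$ and $\M^p_\Gamma(\Omega;\div)$ are defined by
\begin{equation*}
\int_\Omega\nabla\phi\cdot\mathrm d\mu+\int_\Omega\phi\dd\div\mu=0\qquad\text{for all }\phi\in C^1_b(\Omega)\cap C(\overline\Omega)\text{ vanishing on }\overline{\partial\Omega\setminus\Gamma},
\end{equation*}
with no condition if $\Gamma=\emptyset$. This condition always holds when $\mu$ has compact support in $\Omega$. The letter $X$ stands for $\DM_\Gamma(\Omega)$ or $\M^p_\Gamma(\Omega;\div)$, $1\le p\le\infty$. If $\alpha_n\to\alpha$, $|\mu_n|\le\alpha_n$ and $\mu_n\rightharpoonup\mu$, then $|\mu|\le\alpha$ by \cite[Lemma 4.3]{CR}.

We need the following consequence of Smirnov's decomposition \cite[Theorems A and C]{Sm}.

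\begin{theorem}\label{thm:smirnov}
Let $\mu\in\DM(\Omega)$ have compact support. There is a finite Borel measure $\pi$ on $C([0,1];\R^N)$, concentrated on Lipschitz curves, such that
\begin{equation}\label{eq:smirnov}
\mu=\int\gamma_\#(\dot\gamma\dd s)\dd\pi(\gamma),\qquad |\mu|=\int\gamma_\#(|\dot\gamma|\dd s)\dd\pi(\gamma).
\end{equation}
\end{theorem}

It follows that $\dot\gamma=\frac{\mathrm d\mu}{\mathrm d|\mu|}(\gamma)|\dot\gamma|$ almost everywhere. Using cutoff functions, it also follows that all elements of $\DM(\Omega)$ vanish on $\mathcal H^1$-null sets.

Given $\alpha\in\M^+(\Omega)$, choose a countable union $R$ of Lipschitz curves of maximal $\alpha$-measure. The restrictions of $\alpha$ to $R$ and to $\Omega\setminus R$ are denoted by $\alpha^r$ and $\alpha^d$. They do not depend on the choice of $R$, and we call $\alpha^d$ the \emph{diffuse part} of $\alpha$. A measure $\mu\in\DM(\Omega)$ is \emph{rectifiable} if $|\mu|^d=0$.

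\begin{definition}
For $\alpha\in\M^+(\Omega)$ we define, as least upper bounds in $\M^+(\Omega)$,
\begin{equation*}
\alpha^\flat=\bigvee_{\mu\in\K(\alpha;\DM(\Omega))}|\mu|^d,\qquad
\alpha^\sharp=\bigvee_{\nu\in\DM(\Omega)}\frac{\mathrm d\alpha^d}{\mathrm d|\nu|}\,|\nu|.
\end{equation*}
\end{definition}

Thus $\alpha^\flat\le\alpha^\sharp\le\alpha^d$, and $\alpha^d-\alpha^\sharp$ is singular to every element of $\DM(\Omega)$. Moreover,
\begin{equation}\label{eq:single}
\alpha^\sharp\ll|\nu|\qquad\text{for a single }\nu\in\DM(\Omega).
\end{equation}
Indeed, countably many $\nu_i$ of unit norm in $\DM(\Omega)$ suffice in the supremum. If the $t_i$ are independent and uniform in $[0,2^{-i}]$, Fubini's theorem shows that almost surely $|\nu_k|\ll|\sum_it_i\nu_i|$ for all $k$. In the language of \cite{AM}, which we will not need, $\alpha^\sharp$ is the part of $\alpha^d$ where the decomposability bundle is non-trivial.

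\begin{example}
If $\alpha$ is carried by countably many points and curves, as for the binary trees of \cite{CR}, then $\alpha^\sharp=0$. By Theorem \ref{thm:smirnov} the same holds if $\alpha$ is carried by a purely $1$-unrectifiable set. Now let $N\ge2$. For the Lebesgue measure, $\alpha^\flat=\alpha^\sharp=\alpha$. For its restriction to a totally disconnected compact set of positive volume, $\alpha^\sharp=\alpha$, while $\alpha^\flat=0$ by Theorem \ref{thm:smirnov}.
\end{example}

\section{Weights with Hidden Jumps}\label{sec:weights}

In this section $(Y,P)$ is a standard Borel probability space, $T=[0,1)\times Y$ has the measure $\mathrm dt\otimes P$, and $\xi:T\to\R^d$ is Borel. We think of $\xi_t(y)$ as the position of the particle $y$ at time $t$. Lebesgue norms on $Y$ are written $\|\cdot\|_1$, $\|\cdot\|_2$, and those on $T$ are written $\tn{\cdot}_1$, $\tn{\cdot}_2$.

Let $E_t$ be the conditional expectation given $\xi_t$, computed with conditional laws that are jointly Borel in time and position. For $w:T\to\R$ we set $(Ew)_t=E_tw_t$.

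\begin{definition}
A \emph{weight} is a Borel function $w:T\to[-1,1]$ such that $t\mapsto w_t$ is constant on each interval $[t_{l-1},t_l)$ of a finite partition of $[0,1)$. Its jump at a time $a\in(0,1)$ is \emph{hidden} if $E_a(w_a-w_{a-})=0$.
\end{definition}

For a Borel set $F\subset Y$ and an interval $J$, put
\begin{equation*}
E^F_tg=1_F\,\frac{E_t(1_Fg)}{E_t1_F},\qquad Q^F_J=\fint_JE^F_t\dd t .
\end{equation*}
Then $E_t^F$ is the orthogonal projection onto the functions $1_F\,\phi(\xi_t)$. Directly from the formula,
\begin{equation}\label{eq:rel}
E_tE^F_tg=E_t(1_Fg),\qquad\|E^F_tg\|_1=\|E_t(1_Fg)\|_1,
\end{equation}
and
\begin{equation}\label{eq:rel2}
|E^F_tg-E_tg|\le2E_t1_{Y\setminus F}\quad\text{on }F,\qquad\text{if }|g|\le1 .
\end{equation}

We call an operator $A$ on $L^2(F)$ \emph{Markov} if it is self-adjoint, preserves positivity and fixes $1_F$. In that case $\langle Ag,h\rangle=\int g(y)h(y')\dd\mathfrak m_A$ for a symmetric measure $\mathfrak m_A$ on $F\times F$ with marginals $P|_F$. Writing $g'$ for $g(y')$, we have
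\begin{equation*}
\D_A(g):=\langle g-Ag,g\rangle=\frac12\int|g-g'|^2\dd\mathfrak m_A .
\end{equation*}
The operator $Q^F_J$ is Markov and $0\le Q^F_J\le1$. We denote its measure and its form by $\mathfrak m^F_J$ and $\D^F_J$. Since $\langle E_t^Fg,h\rangle=\int E_tg\,E_th/E_t1_F\dd P$ for $g,h\in L^2(F)$,
\begin{equation}\label{eq:mono}
\mathfrak m^F_J\le\mathfrak m^{G}_J\quad\text{on }G\times G,\qquad\text{whenever }G\subset F.
\end{equation}
Finally, fix $\eta=10^{-8}$, and let $\ind(F,J)$ be the dimension of the spectral subspace of $Q^F_J$ for $(1-\eta,1]$.

\subsection{Removal of almost invariant sets}
The first lemma lowers the index by removing a set of particles. It combines the level set argument of Cheeger's inequality \cite{LS} with the repeated removal of sparse cuts used in graph clustering \cite{KVV}.

\begin{lemma}\label{lem:peel}
Let $J$ be an interval and $A$ a Markov operator on $L^2(F)$. Suppose that $\D_A(g)\ge\frac12\|g\|_2^2$ for all $g\in L^2(F)$ orthogonal to a subspace $W$ of dimension at most $k<\infty$. Then there is $h:F\to\{0,\pm1\}$ such that $S=\{h\ne0\}$ satisfies
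\begin{equation}\label{eq:peel}
\ind(F\setminus S,J)\le k\qquad\text{and}\qquad\D_A(h)\ge\tfrac18P(S)+64\,\D^F_J(h).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $G\subset F$ and $\ind(G,J)>k$. Then there is $g\in L^2(G)$ with $\|g\|_2=1$, $g\perp W$ and $\D^G_J(g)\le\eta$. Let $h_\lambda=\sgn(g)1_{\{|g|>\lambda\}}$ for $\lambda>0$. Each $h_\lambda$ is a non-decreasing function of $g$, so
\begin{equation*}
\int_0^\infty|h_\lambda-h'_\lambda|\,2\lambda\dd\lambda=\big|g|g|-g'|g'|\big| .
\end{equation*}
The right-hand side lies between $\frac12|g-g'|^2$ and $|g-g'|(|g|+|g'|)$. Put $\var_G(h)=\int|h-h'|\dd\mathfrak m^G_J$. The inequality $|h_\lambda-h'_\lambda|^2\ge|h_\lambda-h'_\lambda|$ and the Cauchy--Schwarz inequality give, respectively,
\begin{equation*}
\int_0^\infty\D_A(h_\lambda)\,2\lambda\dd\lambda\ge\frac12\D_A(g)\ge\frac14,\qquad
\int_0^\infty\var_G(h_\lambda)\,2\lambda\dd\lambda\le2\sqrt{2\eta}.
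\end{equation*}
Also $\int_0^\infty P(h_\lambda\ne0)\,2\lambda\dd\lambda=1$ and $256\sqrt{2\eta}<\frac18$. Hence, for some $\lambda$,
\begin{equation}\label{eq:level}
\D_A(h_\lambda)>\tfrac18P(h_\lambda\ne0)+128\var_G(h_\lambda).
\end{equation}
In particular $P(h_\lambda\neq0)>0$.

Start with $G=F$, remove $\{h_\lambda\ne0\}$ from $G$, and repeat as long as $\ind(G,J)>k$, taking intersections at limit ordinals. Each step removes positive measure, so the procedure stops at a countable ordinal. We obtain decreasing sets $G_i$ and functions $h_i$ satisfying \eqref{eq:level}, with disjoint supports $S_i\subset G_i$. Let $S=\bigcup_iS_i$. Averaging over independent signs shows that some $h=\sum_i\pm h_i$ has $\D_A(h)\ge\sum_i\D_A(h_i)$.

If $h(y)\neq h(y')$, let $i$ be the first index for which $S_i$ contains $y$ or $y'$. Then $y,y'\in G_i$ and $|h-h'|^2\le4|h_i-h_i'|$. By \eqref{eq:mono}, $\D^F_J(h)\le2\sum_i\var_{G_i}(h_i)$. Summing \eqref{eq:level} proves \eqref{eq:peel}.
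\end{proof}

If the index is already bounded on an interval twice as long, then the removed function has a definite part of its spectrum away from both $0$ and $1$.

\begin{lemma}\label{lem:middle}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $J$ be a half of the interval $I$, let $\ind(F,I)\le k<\infty$, and put $Q=Q^F_I$. Then there is $h:F\to\{0,\pm1\}$ such that $S=\{h\ne0\}$ satisfies
\begin{equation*}
\ind(F\setminus S,J)\le k\qquad\text{and}\qquad\langle Q^2(1-Q)h,h\rangle\ge c_1P(S).
\end{equation*}
\end{lemma}

\begin{proof}
Let $n=1/\eta$, so that $(1-\eta)^n\le\frac12$. Apply Lemma \ref{lem:peel} with $A=Q^n$ and with $W$ the spectral subspace of $Q$ for $(1-\eta,1]$. Since $\D_A(h)\le\|h\|_2^2=P(S)$, we get
\begin{equation*}
\|h-Q^F_Jh\|_2^2\le\D^F_J(h)\le\tfrac1{64}\|h\|^2_2 .
\end{equation*}
Let $\Pi$ be the spectral projection of $Q$ for $[0,2^{-7}]$. From $(Q^F_J)^2\le Q^F_J\le2Q$ we obtain $\|\Pi Q^F_J\|^2\le2\|\Pi Q\Pi\|\le\frac1{64}$. Therefore $\|\Pi h\|_2\le\frac14\|h\|_2$. On $[0,1]$ we have $1-x^n\le1_{[0,2^{-7}]}(x)+2^{14}n\,x^2(1-x)$, and so
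\begin{equation*}
\tfrac18P(S)\le\D_A(h)\le\tfrac1{16}P(S)+2^{14}n\,\langle Q^2(1-Q)h,h\rangle .
\end{equation*}
The claim holds with $c_1=2^{-18}\eta$.
\end{proof}

\subsection{Construction of weights}
The next lemma assembles functions that are invisible at one time and visible later into a single weight. Its constants do not depend on the number of functions.

\begin{lemma}\label{lem:insert}
Let $I_j\subset[0,1)$ be finitely many intervals, and let $r_j:T\to[-1,1]$ be Borel functions vanishing outside $I_j\times Y$. Write $r_j(a)=r_j(a,\cdot)$ and $\bar r_j(t)=1_{I_j}(t)\fint_{I_j}|r_j(a)|\dd a$. Suppose that, for some $\delta,b>0$ and $B\ge1$,
\begin{itemize}
\item[$\mathrm{(a)}$] $E_ar_j(a)=0$ and $\|r_j(a)\|_1\le\delta$ for almost every $a$;
\item[$\mathrm{(b)}$] $\tn{\sum_j|r_j|\,}_2\le B$ and $\tn{\sum_j\bar r_j}_2\le B$;
\item[$\mathrm{(c)}$] $\displaystyle V:=\sum_j\frac1{|I_j|}\iint_{\{a,t\in I_j,\ a<t\}}\|E_tr_j(a)\|_2^2\dd a\dd t\ge b$.
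\end{itemize}
Then there is a random weight $w$, all of whose jumps are hidden, such that
\begin{equation*}
\big(\EE\tn{Ew}_2^2\big)^{1/2}\ge\frac{b^2}{120B^3}\qquad\text{and}\qquad\EE\langle w,\phi\rangle^2\le\delta\tn{\phi}_2^2\quad\text{for all }\phi\in L^2(T).
\end{equation*}
\end{lemma}

\begin{proof}
We enlarge $Y$ by independent coordinates $u_j$, uniform in $[0,1]$. It suffices to construct $w$ on the enlarged space, since averaging in these coordinates preserves all the conclusions. Note that $b\le V\le\tn{\sum_j|r_j|\,}_1\le B$, and put $\kappa=b/(10B^2)\le1$.

\emph{Step 1: the construction.} Choose $a_j\in I_j$, $\omega_j\in\{0,1\}$ and $\epsilon_j\in\{\pm1\}$ independently and uniformly. The symbol $\EE$ refers to these choices only. Call $j$ \emph{retained} if $\omega_j=1$. Almost surely the $a_j$ are distinct. Define
\begin{equation*}
s_j=\sgn(r_j(a_j))\,1_{\{u_j<\kappa|r_j(a_j)|\}},\qquad
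U_j=\bigcup_{i\text{ retained},\ a_i<a_j,\ a_j\in I_i}\{s_i\ne0\}.
\end{equation*}
The average of $s_j$ in $u_j$ is $\kappa r_j(a_j)$, so $E_{a_j}s_j=0$. Let
\begin{equation*}
\Pi_jg=1_{U_j}g+E^{U_j^c}_{a_j}g .
\end{equation*}
This is the conditional expectation for the $\sigma$-algebra generated by $\xi_{a_j}$ and the measurable subsets of $U_j$.

Start from $w_0=0$, and let $w$ jump only at the retained times $a_j$, according to
\begin{equation*}
w_{a_j}=\Pi_jw_{a_j-}+\epsilon_jv_j,\qquad v_j=\tfrac12\big(1-|\Pi_jw_{a_j-}|\big)(s_j-\Pi_js_j).
\end{equation*}
This preserves $|w|\le1$. The jumps are hidden because $\Pi_jv_j=0$ and $E_{a_j}\Pi_j=E_{a_j}$. Let $\Pi_{j,t}$ be the composition, in chronological order, of the $\Pi_i$ with $i$ retained and $a_j<a_i\le t$. Then
\begin{equation}\label{eq:duhamel}
w_t=\sum_{j\text{ retained},\ a_j\le t}\epsilon_j\Pi_{j,t}v_j .
\end{equation}
The operators do not depend on the signs, and $v_j$ depends only on the signs used before time $a_j$.

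\emph{Step 2: the weak estimate.} Fix $t$ and let $\phi_j=\Pi_{j,t}^*\phi_t$. We have $\langle v_j,\phi_j\rangle=\langle v_j,\phi_j-\Pi_j\phi_j\rangle$ and $\|v_j\|_2^2\le\|s_j\|_2^2\le\delta$. Mixed terms from \eqref{eq:duhamel} vanish on averaging over the later sign. Thus
\begin{equation*}
\EE\langle w_t,\phi_t\rangle^2\le\delta\,\EE\sum_{j\text{ retained},\ a_j\le t}\big(\|\phi_j\|_2^2-\|\Pi_j\phi_j\|_2^2\big)\le\delta\|\phi_t\|_2^2,
\end{equation*}
since the sum telescopes. Integrating in $t$ gives the second conclusion.

\emph{Step 3: comparison of $2v_j$ with $s_j$.} Let $\Theta^2=\EE\tn{Ew}_2^2$ and $\bar r=\sum_i\bar r_i$. Condition on $\omega_j=1$ and $a_j=a$. By \eqref{eq:rel} and $E_as_j=0$, we have $\|\Pi_js_j\|_1\le2\|1_{U_j}s_j\|_1$. By \eqref{eq:rel2}, we have $|\Pi_jw_{a-}|\le1_{U_j}+2E_a1_{U_j}+|E_aw_{a-}|$. Hence
\begin{equation*}
\|2v_j-s_j\|_1\le\int|s_j|\big(3\cdot1_{U_j}+2E_a1_{U_j}+|E_aw_{a-}|\big).
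\end{equation*}
The bracket does not depend on $u_j$, so $|s_j|$ may be replaced by $\kappa|r_j(a)|$. The average of $1_{U_j}$ over the remaining $u_i$ and $a_i$ is at most $\kappa\bar r(a)$. Further, $w_{a-}$ almost surely equals the value at time $a$ of the weight constructed with $\omega_j=0$. The event $\omega_j=0$ has probability $\frac12$, so the conditional mean of $|E_aw_{a-}|$ is at most $2\,\EE|E_aw_a|$, pointwise on $Y$. Integrating in $a$, summing in $j$ and using (b), we find
\begin{equation}\label{eq:error}
\begin{aligned}
\sum_j|I_j|\,\EE\big[\omega_j\|2v_j-s_j\|_1\big]
&\le\frac\kappa2\int_T\sum_j|r_j|\,\big(3\kappa\bar r+2\kappa E\bar r+2\,\EE|Ew|\big)\\
&\le\frac\kappa2\big(5\kappa B^2+2B\Theta\big).
\end{aligned}
\end{equation}

\emph{Step 4: the lower bound.} Consider the test function
\begin{equation*}
\Psi_t=\sum_j\omega_j\epsilon_j1_{\{t\in I_j,\ t>a_j\}}E_tr_j(a_j).
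\end{equation*}
It satisfies $E\Psi=\Psi$ and $\EE\tn{\Psi}_2^2=V/2\le B^2$. If $t\in I_j$, then every factor $\Pi_i$ of $\Pi_{j,t}$ fixes $s_j$, because $\{s_j\ne0\}\subset U_i$. These factors are contractions on $L^1$. Therefore
\begin{equation*}
\langle\Pi_{j,t}v_j,E_tr_j(a_j)\rangle\ge\tfrac\kappa2\|E_tr_j(a_j)\|_2^2-\tfrac12\|2v_j-s_j\|_1 .
\end{equation*}
We insert \eqref{eq:duhamel} in $\EE\langle w,\Psi\rangle$. Mixed terms vanish as before, and \eqref{eq:error} gives
\begin{equation*}
B\Theta\ge\EE\langle w,\Psi\rangle\ge\frac\kappa4\big(V-5\kappa B^2-2B\Theta\big)\ge\frac{\kappa b}8-\frac{B\Theta}2 .
\end{equation*}
Thus $\Theta\ge\kappa b/(12B)=b^2/(120B^3)$.
\end{proof}

We can now prove the result of this section. It requires neither continuity nor a Markov property of $\xi$.

\begin{theorem}\label{thm:weights}
There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that the law of $\xi_t$ has no atoms for almost every $t$. Then there are $m\in\mathbb N$ and weights $w^n$, whose jumps at times outside $\frac1m\mathbb Z$ are hidden, such that
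\begin{equation*}
w^n\rightharpoonup0\ \text{ in }L^2(T)\qquad\text{and}\qquad\tn{Ew^n}_1\ge c_0\ \text{ for all }n.
\end{equation*}
\end{theorem}

\begin{proof}
Put $\varepsilon=c_1^2/512$.

\emph{Step 1: cells.} Compose $\xi_t$ with a Borel isomorphism $\R^d\to\R$ and then with the resulting distribution function. This gives a Borel function $\zeta_t$ of $(t,\xi_t)$ that is uniform on $[0,1]$ for almost every $t$. Fix $q\in\mathbb N$ and let $Z_t=\lceil q\zeta_t\rceil$. Translations in time are continuous in $L^1$. Hence, for a large $m=m(q)$, each interval $H=[\frac im,\frac{i+1}m)$ contains a time $t_H$ such that $\zeta_{t_H}$ is uniform and
\begin{equation*}
L_0=\bigcup_H\{(t,y)\in H\times Y:Z_t(y)\ne Z_{t_H}(y)\}
\end{equation*}
has measure at most $\varepsilon$. A \emph{cell} is a set $H\times G$ with $G=\{Z_{t_H}=i\}$, $1\le i\le q$. The cells partition $T$ up to a null set, and $P(G)=1/q$.

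Let $\mathcal P_\ell$ be increasing finite partitions that generate the Borel sets of $Y$. On each cell apply Lemma \ref{lem:peel} with $F=G$, $J=H$, and with $A=A_\ell$ the conditional expectation on $G$ given $\mathcal P_\ell$. Denote the result by $h_\ell$, $S_\ell$, and put
\begin{equation*}
\sigma(q,\ell)=\sum_{\text{cells}}|H|P(S_\ell).
\end{equation*}

\emph{Step 2: the first alternative.} Suppose that for some $q$ we have $\sigma(q,\ell)\ge\frac12$ for all $\ell$. Define $w^\ell=\frac12(h_\ell-A_\ell h_\ell)$ on each cell. These weights jump only at times in $\frac1m\mathbb Z$. They tend weakly to zero because $A_\ell\to1$ strongly on $L^2(G)$.

By \eqref{eq:peel}, $\|h_\ell-Q^G_Hh_\ell\|_2\le\frac18\|h_\ell-A_\ell h_\ell\|_2$. Hence
\begin{equation*}
\fint_H\langle E_t^Gw_t^\ell,h_\ell\rangle\dd t=\tfrac12\langle h_\ell-A_\ell h_\ell,Q^G_Hh_\ell\rangle\ge\tfrac7{16}\|h_\ell-A_\ell h_\ell\|_2^2\ge\tfrac1{20}P(S_\ell).
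\end{equation*}
For $t\in H$, the number $\sum_G\int_GE_t1_{Y\setminus G}\dd P$ is the probability that two particles, drawn conditionally independently with a common position $\xi_t$, lie in different cells. It is therefore at most $2P(Z_t\ne Z_{t_H})$. Summing over the cells and using \eqref{eq:rel2}, we get $\tn{Ew^\ell}_1\ge\frac1{40}-4\varepsilon\ge\frac1{80}$. This proves the theorem in this case.

\emph{Step 3: exhaustion.} From now on, suppose that for every $q$ there is $\ell$ with $\sigma(q,\ell)<\frac12$. Fix such a pair and let $k=\#\mathcal P_\ell$. In each cell put $F_H=G\setminus S_\ell$, so that $\ind(F_H,H)\le k$. If $F_I$ has been defined for a dyadic subinterval $I$ of $H$, and $J$ is a half of $I$, apply Lemma \ref{lem:middle} to $F_I$ and put $F_J=F_I\setminus S$. Then $\ind(F_J,J)\le k$ for all $J$.

Label these applications, over all cells, by an index $j$. Their data are denoted by $I_j$, $J_j$, $F_j=F_{I_j}$, $Q_j$, $h_j$ and $S_j$. The sets $J_j\times S_j$ are pairwise disjoint. We claim that they cover almost all of each $H\times F_H$.

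Almost every $t\in H$ is such that $\zeta_t$ is uniform and $t$ is a Lebesgue point of $s\mapsto1_D(\zeta_s)\in L^2(Y)$ for all intervals $D$ with rational endpoints. Fix such a $t$, and suppose that $F_*=\bigcap_{J\ni t}F_J$ has positive measure. Choose $k+1$ disjoint intervals $D_i$ of this kind with $P(F_*\cap\{\zeta_t\in D_i\})>0$. For $\phi$ in the span of the $1_{D_i}$ with $\max|\phi|=1$, let $g=1_{F_J}\phi(\zeta_t)$. Then $\|g\|_2$ is bounded below independently of $\phi$ and of $J\ni t$, whereas
\begin{equation*}
\D^{F_J}_J(g)=\fint_J\|g-E^{F_J}_sg\|_2^2\dd s\le\fint_J\|\phi(\zeta_t)-\phi(\zeta_s)\|_2^2\dd s\longrightarrow0
\end{equation*}
uniformly in $\phi$ as $J$ shrinks to $t$. This forces $\ind(F_J,J)\ge k+1$ for small $J$, a contradiction.

The claim gives $\frac12<\sum_j|J_j|P(S_j)\le1$. We keep finitely many indices, chosen so that
\begin{equation}\label{eq:mass}
1\le\sum_j|I_j|P(S_j)\le2 .
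\end{equation}
For $a\in I_j$ define
\begin{equation*}
r_j(a)=\tfrac12\big(1-E^{F_j}_a\big)Q_jh_j ,
\end{equation*}
and let $r_j(a)=0$ otherwise. Then $|r_j(a)|\le1_{F_j}$. By \eqref{eq:rel}, condition (a) of Lemma \ref{lem:insert} holds with $\delta=1/q$.

\emph{Step 4: condition} (b). Define self-adjoint operators on $L^2(T)$ by
\begin{equation*}
(\mathsf A_jf)_t=1_{I_j}(t)\fint_{I_j}f_s\dd s,\qquad(\mathsf E_jf)_t=1_{I_j}(t)E^{F_j}_tf_t .
\end{equation*}
Doob's inequality in the time variable gives $\tn{\sup_j|\mathsf A_jf|\,}_2\le2\tn f_2$. The same bound holds for the $\mathsf E_j$. To see this, fix $t$, and let $\mathcal G_n$ be generated by $\xi_t$ and by the sets $F_I$, from all cells, with $I\ni t$ of generation at most $n$. If $I\ni t$ has generation $n$, each of these sets contains $F_I$ or is disjoint from it. So $E_t^{F_I}f_t$ agrees on $F_I$ with the conditional expectation of $f_t$ given $\mathcal G_n$, and Doob's inequality applies again. By duality, for $f_j\ge0$,
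\begin{equation*}
\tn{\textstyle\sum_j\mathsf A_jf_j}_2\le2\tn{\textstyle\sum_jf_j}_2,\qquad\tn{\textstyle\sum_j\mathsf E_jf_j}_2\le2\tn{\textstyle\sum_jf_j}_2 .
\end{equation*}
Since $1_{I_j\times S_j}=2\mathsf A_j1_{J_j\times S_j}$, we obtain
\begin{equation}\label{eq:overlap}
\tn{\textstyle\sum_j1_{I_j\times S_j}}_2\le4 .
\end{equation}
With $d_j=\mathsf A_j\mathsf E_j1_{I_j\times S_j}$ we have $|r_j|\le\frac12(d_j+\mathsf E_jd_j)$ and $\bar r_j=\mathsf A_j|r_j|$. Thus (b) holds with $B=48$.

\emph{Step 5: condition} (c). Let
\begin{equation*}
L=\bigcup_j\{(t,y)\in I_j\times F_j:E_t1_{F_j}(y)<\varepsilon\}.
\end{equation*}
Fix $t$ and condition on the value of $\xi_t$. Outside $L_0$, only the cell with label $Z_t$ contributes to $L$. The sets $F_j$ of this cell with $t\in I_j$ are nested. So the union of those with conditional probability less than $\varepsilon$ also has conditional probability less than $\varepsilon$. Hence $L$ has measure at most $2\varepsilon$.

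By Lemma \ref{lem:middle},
\begin{equation*}
\fint_{I_j}\fint_{I_j}\langle E_t^{F_j}r_j(a),h_j\rangle\dd a\dd t=\tfrac12\langle Q_j^2(1-Q_j)h_j,h_j\rangle\ge\tfrac{c_1}2P(S_j).
\end{equation*}
On $I_j\times S_j$, the function $|E_t^{F_j}r_j(a)|$ is at most $1$, and outside $L$ it is at most $\varepsilon^{-1}|E_tr_j(a)|$. Multiply by $|I_j|$ and sum. The Cauchy--Schwarz inequality, \eqref{eq:mass} and \eqref{eq:overlap} give
\begin{equation*}
\frac{c_1}2\le\frac{\sqrt{2V^*}}{\varepsilon}+4\sqrt{2\varepsilon},\qquad\text{where}\quad V^*=\sum_j\frac1{|I_j|}\iint_{I_j\times I_j}\|E_tr_j(a)\|_2^2\dd a\dd t .
\end{equation*}
As $4\sqrt{2\varepsilon}=c_1/4$, we have $V^*\ge2b$ for the absolute constant $b=\varepsilon^2c_1^2/64$. One of the regions $a<t$ and $a>t$ contributes at least $b$. So (c) holds, possibly after reversing time. Reversal does not affect (a), (b) or the conclusions of Lemma \ref{lem:insert}.

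\emph{Step 6: conclusion.} Let $w$ be given by Lemma \ref{lem:insert}, and put $\Theta_0=b^2/(120B^3)$. Since $\tn{Ew}_2\le1$, the event $\tn{Ew}_2^2\ge\Theta_0^2/2$ has probability at least $\Theta_0^2/2$. Let $\{\phi_l\}_{l\ge1}$ be dense in the unit ball of $L^2(T)$. By Markov's inequality, some realization $w^q$ satisfies both
\begin{equation*}
\tn{Ew^q}_1\ge\tn{Ew^q}_2^2\ge\frac{\Theta_0^2}2\qquad\text{and}\qquad\sum_l2^{-l}\langle w^q,\phi_l\rangle^2\le\frac4{q\Theta_0^2}.
\end{equation*}
Thus $w^q\rightharpoonup0$ as $q\to\infty$, and all jumps of $w^q$ are hidden. The theorem follows with $c_0=\min\{\frac1{80},\frac12\Theta_0^2\}$.
\end{proof}

\begin{remark}\label{rem:walsh}
Weights that are constant in time do not suffice. Attach independent signs $y_I$ to the dyadic intervals, and let $\xi_t=\sum_{I\ni t}|I|^2y_I$. Every finite product of distinct signs is an eigenfunction of $\int_0^1E_t\dd t$, and its eigenvalue is the length of the intersection of the corresponding intervals. This operator is therefore compact, so $\tn{Ew^n}_2\to0$ for every weakly null sequence of such weights.
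\end{remark}

\section{Bounded sets of measures and strong convergence}\label{sec:sets}

We return to the sets $\K(\alpha;X)$. The first observation is that a bound on the divergences excludes oscillations on curves.

\begin{lemma}\label{lem:rigid}
Let $\alpha_n\to\alpha$ in norm, and let $\mu_n\in\K(\alpha_n;X)$ be bounded in $X$ with $\mu_n\rightharpoonup\mu$. Then $|\mu_n-\mu|(R\cap\Omega)\to0$ for every countable union $R$ of Lipschitz curves.
\end{lemma}

\begin{proof}
The measures $\sigma_n=\mu_n-\mu$ are bounded in $\DM(\Omega)$. Since $|\sigma_n|\le\alpha_n+\alpha$,
\begin{equation}\label{eq:dom}
\limsup_n\int f\dd|\sigma_n|\le2\int f\dd\alpha\qquad\text{for bounded Borel }f\ge0 .
\end{equation}
Let $e$ be a unit vector, $p(x)=e\cdot x$, and $\chi\in C_c^\infty(\Omega)$. The measure $p_\#(\chi\,e\cdot\sigma_n)$ on $\R$ has derivative $p_\#\div(\chi\sigma_n)$. These measures are thus bounded in $BV(\R)$, have a common compact support, and tend weakly to zero. Hence they tend to zero in norm.

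Approximating $1_A$ by $\chi$ in $L^1(\alpha)$ and using \eqref{eq:dom}, we get $\|p_\#(1_A\,e\cdot\sigma_n)\|\to0$ for every Borel set $A\subset\Omega$. If $p$ is injective on $A$, this says that $|e\cdot\sigma_n|(A)\to0$.

Up to an $\mathcal H^1$-null set, which no $\sigma_n$ charges, $R\cap\Omega$ is a countable disjoint union of Borel subsets $A_i$ of regular $C^1$ arcs. We may take each arc so short that $p$ is injective on it for all $e$ in some basis of $\R^N$. Then $|\sigma_n|(A_i)\to0$ for every $i$, and \eqref{eq:dom} controls the tail of the union.
\end{proof}

\subsection{Fixed bounds}
In the opposite direction, a fixed proportion of the diffuse part can always be made to oscillate. This is the main result of the paper.

\begin{theorem}\label{thm:osc}
There is an absolute constant $c_*>0$ with the following property. For every $\mu\in\DM(\Omega)$ there are Borel functions $\theta_n:\Omega\to[-1,1]$, vanishing outside a common compact subset of $\Omega$, such that $\{\theta_n\mu\}$ is bounded in $\DM(\Omega)$,
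\begin{equation*}
\theta_n\overset{*}{\rightharpoonup}0\ \text{ in }L^\infty(|\mu|),\qquad\text{and}\qquad\|\theta_n\mu\|\ge c_*|\mu|^d(\Omega)\ \text{ for all }n.
\end{equation*}
\end{theorem}

\begin{proof}
Assume that $|\mu|^d\ne0$, and put $\varepsilon=c_0/20$ and $c_*=c_0/8$. Let $R$ be a countable union of Lipschitz curves carrying $|\mu|^r$. Approximating $1_{\Omega\setminus R}$ in $L^1(|\mu|)$, we find $\chi\in C_c^\infty(\Omega;[0,1])$ with $\|\chi\mu\|\ge\frac12|\mu|^d(\Omega)$ and $|\chi\mu|^r(\Omega)\le\varepsilon\|\chi\mu\|$. We replace $\mu$ by $\chi\mu/\|\chi\mu\|$, and multiply $\theta_n$ by $\chi$ at the end. So we may assume that $\mu$ has compact support, $\|\mu\|=1$ and $|\mu|^r(\Omega)\le\varepsilon$. It then suffices to obtain $\|\theta_n\mu\|\ge c_0/4$.

\emph{Step 1: a time variable.} By regularity, there are finitely many disjoint open sets $O_i$ and unit vectors $e_i$ with $\sum_ie_i\cdot\mu(O_i)>1-\varepsilon$. Define $u(x)=e_i\cdot x$ on $O_i$. Let $\pi$ be as in Theorem \ref{thm:smirnov}, and let $\mathcal C$ be the set of Lipschitz curves contained in a single $O_i$.

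Cutting all curves into the same number of pieces of equal parameter length, and reparametrizing, preserves \eqref{eq:smirnov} and the finiteness of $\pi$. If this number is large, dominated convergence shows that the curves outside $\mathcal C$ contribute less than $\varepsilon$ to $|\mu|(\bigcup_iO_i)$. Then
\begin{equation*}
\int_{\mathcal C}\big(u(\gamma(1))-u(\gamma(0))\big)\dd\pi>1-2\varepsilon .
\end{equation*}
Choose $\ell>0$ with $2\ell\pi(\mathcal C)<\varepsilon$, and set
\begin{equation*}
Y=\{(\gamma,k)\in\mathcal C\times\mathbb Z:\ u(\gamma(0))\le k\ell,\ \ (k+1)\ell\le u(\gamma(1))\}.
\end{equation*}
Equip $Y$ with the product of $\ell\pi$ and the counting measure. Write this measure as $MP$, with $P$ a probability. Then $1-3\varepsilon<M\le1$.

For $y=(\gamma,k)$ and $t\in[0,1]$, let $s(t,y)$ be the first parameter at which $u\circ\gamma=(k+t)\ell$, and put
\begin{equation*}
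\xi_t(y)=\gamma(s(t,y)).
\end{equation*}
The function $s$ is Borel and strictly increasing in $t$. For $t<1$ the position determines the time: $t=t(\xi_t)$, where $t(x)$ is the fractional part of $u(x)/\ell$.

Let $\Lambda=|\dot\gamma(s)|\dd s\dd\pi(\gamma)$, and let $\Lambda_0$ be the image of $M\dd t\dd P$ under $(t,y)\mapsto(s(t,y),\gamma)$. The levels of $u$ that a curve first reaches during an interval of parameters have Lebesgue measure at most the length of that part of the curve. Consequently
\begin{equation}\label{eq:record}
\Lambda_0\le\Lambda\qquad\text{and}\qquad\|\Lambda-\Lambda_0\|=1-M<3\varepsilon .
\end{equation}
In particular $M\xi_\#(\mathrm dt\otimes P)\le|\mu|$.

\emph{Step 2: atoms.} Consider the Borel set $D=\{x\in\bigcup_iO_i:P(\xi_{t(x)}=x)>0\}$. Draw an infinite independent sample from $(Y,P)$. Each $x\in D$ lies almost surely on one of the sampled curves. By Fubini's theorem some sample covers $|\mu|$-almost all of $D$. Thus $|\mu|(D)\le|\mu|^r(\Omega)\le\varepsilon$.

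The process $(\xi_t(y),v1_D(\xi_t(y)))$, defined for $(y,v)\in Y\times[0,1]$, has laws without atoms. Apply Theorem \ref{thm:weights} to it and average the resulting weights in $v$. We obtain weights $w^n\rightharpoonup0$ on $Y$ whose jumps outside $\frac1m\mathbb Z$ are hidden for $\xi$. The conditional expectations for the two processes agree where $\xi_t\notin D$. Hence
\begin{equation}\label{eq:visible}
M\tn{Ew^n}_1\ge Mc_0-\varepsilon\ge c_0-4\varepsilon .
\end{equation}

\emph{Step 3: the multipliers.} Let $0=t_0<t_1<\dots<t_K=1$ be the partition associated with $w^n$. Define
\begin{equation*}
g_n(s,\gamma)=w^n_{t_{l-1}}(y)\qquad\text{if }y=(\gamma,k)\in Y\text{ and }s(t_{l-1},y)\le s<s(t_l,y),
\end{equation*}
and $g_n=0$ elsewhere. For a given curve these intervals are disjoint. The image of $g_n\Lambda$ under $(s,\gamma)\mapsto\gamma(s)$ has the form $\vartheta_n|\mu|$ with $|\vartheta_n|\le1$. The curves have the direction of $\mu$, so for $\phi\in C_c^\infty(\Omega)$,
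\begin{equation*}
\int\vartheta_n\nabla\phi\cdot\mathrm d\mu=\frac M\ell\sum_{l=1}^K\int_Yw^n_{t_{l-1}}\big(\phi(\xi_{t_l})-\phi(\xi_{t_{l-1}})\big)\dd P .
\end{equation*}
After summation by parts, the hidden jumps contribute nothing. The two endpoints and at most $m-1$ other jumps remain. Therefore $\|\div(\vartheta_n\mu)\|\le2m/\ell$ for all $n$.

The image of $g_n\Lambda_0$ is $\lambda_n=M\xi_\#(w^n\dd t\dd P)$, which tends weakly to zero. Since the position determines the time, $\|\lambda_n\|=M\tn{Ew^n}_1$. By \eqref{eq:record}, $\big\|\vartheta_n|\mu|-\lambda_n\big\|\le3\varepsilon$. So \eqref{eq:visible} gives $\|\vartheta_n\mu\|\ge c_0-7\varepsilon$.

Along a subsequence, $\vartheta_n$ has a weak-$*$ limit $\vartheta$ in $L^\infty(|\mu|)$. By lower semicontinuity, $\|\vartheta\mu\|\le3\varepsilon$ and $\|\div(\vartheta\mu)\|\le2m/\ell$. The functions $\theta_n=\frac12(\vartheta_n-\vartheta)$ have the required properties, since $\|\theta_n\mu\|\ge\frac12(c_0-10\varepsilon)=c_0/4$.
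\end{proof}

The last two results determine the defect of compactness up to an absolute factor.

\begin{theorem}\label{thm:fixed}
Let $\alpha\in\M^+(\Omega)$ and $X=\DM_\Gamma(\Omega)$. Let $\Delta(\alpha)$ be the supremum of $\limsup_n\|\mu_n-\mu\|$ over all sequences in $\K(\alpha;X)$ that are bounded in $X$ and have a weak limit $\mu$. Then
\begin{equation*}
c_*\,\alpha^\flat(\Omega)\le\Delta(\alpha)\le2\,\alpha^\flat(\Omega).
\end{equation*}
In particular, the following are equivalent.
\begin{itemize}
\item[$\mathrm{(a)}$] Every sequence in $\K(\alpha;X)$ that is bounded in $X$ has a subsequence converging in the norm of $\M(\Omega)^N$.
\item[$\mathrm{(b)}$] Every element of $\K(\alpha;X)$ is rectifiable.
\end{itemize}
\end{theorem}

\begin{proof}
Let $R$ be a countable union of Lipschitz curves carrying $\alpha^r$. On $\Omega\setminus R$, both $|\mu_n|$ and $|\mu|$ are diffuse, and hence bounded by $\alpha^\flat$. Together with Lemma \ref{lem:rigid}, this gives the upper bound.

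The number $\alpha^\flat(\Omega)$ is the supremum of the finite sums $\sum_i|\nu_i|^d(C_i)$, with $\nu_i\in\K(\alpha;\DM(\Omega))$ and disjoint compact sets $C_i\subset\Omega$. Take $\chi_i\in C_c^\infty(\Omega;[0,1])$ with disjoint supports and $\chi_i=1$ on $C_i$. Apply Theorem \ref{thm:osc} to $\nu=\sum_i\chi_i\nu_i$. The measures $\theta_n\nu$ have compact support, so they belong to $\K(\alpha;X)$. This proves the lower bound.

Finally, (a) is equivalent to $\Delta(\alpha)=0$ by weak compactness. Multiplication by cutoff functions shows that (b) is equivalent to $\alpha^\flat=0$.
\end{proof}

The choice $\alpha=|\mu|$, for which $\alpha^\flat=|\mu|^d$, gives a rectifiability criterion.

\begin{corollary}
A measure $\mu\in\DM(\Omega)$ is rectifiable if and only if, for every $C>0$, the set
\begin{equation*}
\{\sigma\in\DM(\Omega):|\sigma|\le|\mu|,\ \|\div\sigma\|\le C\}
\end{equation*}
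is compact in the norm of $\M(\Omega)^N$.
\end{corollary}

\subsection{Moving bounds}
When $\alpha_n\to\alpha$ in norm, as in \cite{CR}, corrections of small mass are allowed. We can then remove the divergence and iterate until the bound is saturated. The iteration is the usual $L^2$ increment argument of convex integration; compare \cite{DS}.

\begin{theorem}\label{thm:moving}
Let $\alpha\in\M^+(\Omega)$, and let $X$ be $\DM_\Gamma(\Omega)$ or $\M^p_\Gamma(\Omega;\div)$ with $1\le p\le\infty$.
\begin{itemize}
\item[$\mathrm{(i)}$] If $\alpha_n\to\alpha$ in norm, and $\mu_n\in\K(\alpha_n;X)$ is bounded in $X$ with $\mu_n\rightharpoonup\mu$, then
\begin{equation*}
\limsup_n\|\mu_n-\mu\|\le\alpha^\sharp(\Omega)+|\mu|^d(\Omega)\le2\alpha^\sharp(\Omega).
\end{equation*}
\item[$\mathrm{(ii)}$] There are $\alpha_n\ge\alpha$ with $\alpha_n\to\alpha$ in norm, and compactly supported $\mu_n\in\K(\alpha_n;X)$, such that
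\begin{equation*}
\div\mu_n=0,\qquad\mu_n\to0\ \text{ narrowly},\qquad|\mu_n|\to\alpha^\sharp\ \text{ in norm}.
\end{equation*}
\end{itemize}
Thus the largest value of $\limsup_n\|\mu_n\|$ for weakly null sequences as in $\mathrm{(i)}$ is exactly $\alpha^\sharp(\Omega)$. All sequences as in $\mathrm{(i)}$ converge in the norm of $\M(\Omega)^N$ if and only if $\alpha^\sharp=0$.
\end{theorem}

\begin{proof}
Let $R$ be a countable union of Lipschitz curves carrying $\alpha^r$. Since $\alpha^d-\alpha^\sharp$ is singular to $\mu_n$ and to $\mu$,
\begin{equation*}
|\mu_n|(\Omega\setminus R)\le\alpha^\sharp(\Omega)+\|\alpha_n-\alpha\|,\qquad|\mu|(\Omega\setminus R)=|\mu|^d(\Omega)\le\alpha^\sharp(\Omega).
\end{equation*}
Now (i) follows from Lemma \ref{lem:rigid}.

For (ii), write $\lambda=\alpha^\sharp$. We may assume that $\lambda\neq0$ and normalize $\lambda(\Omega)=1$. Take $\nu$ as in \eqref{eq:single}, and let $\tau=\mathrm d\nu/\mathrm d|\nu|$. Let $\mathcal Z$ be the space of divergence-free measures with compact support in $\Omega$.

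\emph{Step 1: removing the divergence.} Suppose that $\sigma_n\rightharpoonup0$ is bounded in $\DM(\Omega)$ and supported in a fixed compact set. We show that $\dist(\sigma_n,\mathcal Z)\to0$ in $\M(\Omega)^N$. Let $\rho_r$ be a mollifier supported in the ball of radius $r$. Let $k_r$ be the average, with respect to $\rho_r(x)\dd x$, of the oriented segments from $0$ to $x$. Then $\|k_r\|\le r$ and $\div k_r=\delta_0-\rho_r$. For small $r$,
\begin{equation*}
\sigma_n-\sigma_n*\rho_r-(\div\sigma_n)*k_r\in\mathcal Z .
\end{equation*}
For fixed $r$ we have $\|\sigma_n*\rho_r\|\to0$. Hence $\limsup_n\dist(\sigma_n,\mathcal Z)\le r\sup_n\|\div\sigma_n\|$, and we let $r\to0$.

\emph{Step 2: one increment.} Let $\mathcal S$ be the set of weak-$*$ null sequences $\{f_n\}$ in the unit ball of $L^\infty(\lambda)$ with $\dist(f_n\tau\lambda,\mathcal Z)\to0$. The weak-$*$ topology is metrizable on this ball, so diagonal arguments are available. We claim that for every Borel $\psi:\Omega\to[0,1]$ there is $\{g_n\}\in\mathcal S$ with
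\begin{equation}\label{eq:increment}
|g_n|\le\psi\qquad\text{and}\qquad\liminf_n\int|g_n|\dd\lambda\ge c_*\int\psi\dd\lambda .
\end{equation}
Given $\varepsilon>0$, choose $\chi\in C_c^\infty(\Omega)$ with $\|\chi\nu-\psi\tau\lambda\|\le\varepsilon$. As $\lambda$ is diffuse, $|\chi\nu|^d(\Omega)\ge\int\psi\dd\lambda-\varepsilon$. Apply Theorem \ref{thm:osc} to $\chi\nu$, and set $\theta_n=0$ where $\chi=0$. Then $g_n=\theta_n\psi$ is weak-$*$ null in $L^\infty(\lambda)$, and $\|g_n\tau\lambda-\theta_n\chi\nu\|\le\varepsilon$. Step 1 applies to $\theta_n\chi\nu$. A diagonal argument as $\varepsilon\to0$ proves the claim.

\emph{Step 3: saturation.} Let $s$ be the supremum of $\limsup_n\int f_n^2\dd\lambda$ over $\mathcal S$. By a diagonal argument, $\int f_n^2\dd\lambda\to s$ for some $\{f_n\}\in\mathcal S$. For each $n$, apply \eqref{eq:increment} with $\psi=1-|f_n|\ge\frac12(1-f_n^2)$. Select from the resulting sequence a term $g_n$ so far out that
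\begin{equation*}
\{g_n\}\in\mathcal S,\qquad\int f_ng_n\dd\lambda\to0,\qquad\liminf_n\int|g_n|\dd\lambda\ge\frac{c_*}2(1-s).
\end{equation*}
Then $\{f_n+g_n\}\in\mathcal S$, and so $s\ge s+c_*^2(1-s)^2/4$. Hence $s=1$, and $|f_n|\to1$ in $L^1(\lambda)$. Choose $\mu_n\in\mathcal Z$ with $\|\mu_n-f_n\tau\lambda\|\to0$, and put $\alpha_n=\alpha+(|\mu_n|-\alpha)^+$. These measures satisfy (ii).
\end{proof}

\section{Application to optimization and transport problems}\label{sec:app}

For $1<p<\infty$, $f\in L^p(\Omega)$ and $X=\M^p_\Gamma(\Omega;\div)$, consider the problem
\begin{equation}\tag{$\mathbb P(\alpha)$}
\min_{\mu\in\K(\alpha;X)}\ \mathcal J(\mu):=\frac1p\int_\Omega|\div\mu-f|^p\dd x+\int_\Omega\beta\dd|\mu| .
\end{equation}
For continuous bounded $\beta\ge0$, existence and narrow stability of solutions are proved in \cite[Section 5]{CR}. We allow any bounded Borel function $\beta$, so that $\mathcal J$ need not be convex.

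We say that $\alpha_n\to\alpha$ \emph{with recovery} if $\|\alpha_n-\alpha\|\to0$ and every element of $\K(\alpha;X)$ is the limit in $X$ of elements of $\K(\alpha_n;X)$. Sufficient conditions for this are given in \cite[Theorem 4.13]{CR}.

\begin{theorem}
If $\alpha^\flat=0$, then $\mathbb P(\alpha)$ has a solution for all $f$ and $\beta$. Further, the following are equivalent.
\begin{itemize}
\item[$\mathrm{(a)}$] $\alpha^\sharp=0$.
\item[$\mathrm{(b)}$] For all $f$ and $\beta$, and all $\alpha_n\to\alpha$ with recovery, every sequence of solutions $\mu_n$ of $\mathbb P(\alpha_n)$ has a subsequence converging in the norm of $X$ to a solution of $\mathbb P(\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\alpha^\flat=0$. A minimizing sequence is bounded in $X$, hence in $\DM_\Gamma(\Omega)$. By Theorem \ref{thm:fixed}, along a subsequence $\|\mu_n-\mu\|\to0$ and $\div\mu_n\rightharpoonup\div\mu$ in $L^p(\Omega)$. The constraint and the boundary condition pass to the limit. The first term of $\mathcal J$ is lower semicontinuous and the second is continuous for this convergence. So $\mu$ is a solution.

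Assume (a). Comparison with $0$ shows that the solutions $\mu_n$ are bounded in $X$. Theorem \ref{thm:moving} gives the same two convergences along a subsequence, with $\mu\in\K(\alpha;X)$. Comparison with recovery sequences yields
\begin{equation*}
\mathcal J(\mu)\le\liminf_n\mathcal J(\mu_n)\le\limsup_n\mathcal J(\mu_n)\le\mathcal J(\nu)\qquad\text{for all }\nu\in\K(\alpha;X).
\end{equation*}
So $\mu$ is a solution. Taking $\nu=\mu$ gives $\|\div\mu_n-f\|_{L^p}\to\|\div\mu-f\|_{L^p}$. By uniform convexity the divergences converge strongly, and (b) follows.

If $\alpha^\sharp\ne0$, take $f=0$, $\beta=0$ and the sequences of Theorem \ref{thm:moving}(ii). Recovery holds because $\alpha_n\ge\alpha$. Each $\mu_n$ solves $\mathbb P(\alpha_n)$, but no subsequence converges in norm.
\end{proof}

The second application shows that no velocity field, however strongly it mixes, makes the bounded solutions of its continuity equation compact. We use the superposition principle \cite[Theorem 3.4]{AC}: under the hypotheses below, there is a probability $P$ on $C([0,1];\R^d)$, concentrated on absolutely continuous integral curves of $b$, whose marginal at each time $t$ is $\rho_t$.

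\begin{theorem}
Let $\{\rho_t\}_{t\in[0,1]}$ be a narrowly continuous family of probability measures on $\R^d$, without atoms for almost every $t$, and put $\rho=\rho_t\dd t$. Let $b\in L^1(\rho)^d$ be a Borel field with $\partial_t\rho+\div(b\rho)=0$ in $(0,1)\times\R^d$. Then the set
\begin{equation*}
\{\theta\in L^\infty(\rho):\ |\theta|\le1,\ \ \partial_t(\theta\rho)+\div(b\,\theta\rho)=0\}
\end{equation*}
is not relatively compact in $L^1(\rho)$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:weights} to $\xi_t(\gamma)=\gamma(t)$. Along a subsequence, one interval $H=[\frac im,\frac{i+1}m)$ satisfies $\int_H\|E_tw^n_t\|_1\dd t\ge c_0/m$. Redefine $w^n$ before and after $H$ to equal its first and last value on $H$, respectively. All jumps are now hidden. Define $\theta_n$ by $\theta_n(t,\xi_t)=E_tw^n_t$. For $\phi\in C_c^\infty((0,1)\times\R^d)$,
\begin{equation*}
\int(\partial_t\phi+b\cdot\nabla\phi)\,\theta_n\dd\rho=\iint w^n_t\,\frac{\mathrm d}{\mathrm dt}\phi(t,\xi_t)\dd t\dd P=-\sum_a\int(w^n_a-w^n_{a-})\,\phi(a,\xi_a)\dd P=0 .
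\end{equation*}
On $H\times\R^d$ the functions $\theta_n$ tend weakly to zero, while their $L^1(\rho)$ norms there are at least $c_0/m$.
\end{proof}

\section{Conclusion}

A bound on the divergences turns narrow into strong convergence in $\K(\alpha;\DM_\Gamma(\Omega))$ exactly when $\alpha^\flat=0$. For bounds converging in norm, the condition is $\alpha^\sharp=0$, in all the spaces considered. Two points are not settled here. We have not determined the best constant in \eqref{eq:intro}. Also, for a fixed bound and divergences in $L^p(\Omega)$, we have shown only that $\alpha^\flat=0$ is sufficient, since the divergences produced by Theorem \ref{thm:osc} may be singular.

\end{document}
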